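# Structured Prediction: From Weak Learning to Exact Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Training a structured predictor usually requires solving the inference problem many times. Many methods try to avoid this, including the maximum loss over random outputs studied by Honorio and Jaakkola [10]. We show that distribution-free learning is as hard as exact inference, for every output space.

Fix any family of sets of binary vectors with an efficient membership test and a known member. Suppose that a polynomial-time learner, given large-margin data, returns an efficiently computable scoring function *of any form*, whose exact maximizer is correct with probability slightly above 1/2. We prove that exact, worst-case inference over the same family then has polynomial-size circuits. The converse is classical. For learners that return a linear parameter, we give a uniform reduction with two features and two distinct examples. In particular, unless NP ⊆ P/poly, no output space with strongly NP-hard inference is weakly learnable, even if decoding at test time is free.

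## 1 Introduction

Parsing, image segmentation and protein design all ask for an output made of many dependent parts. A dependency parser, for example, scores edges and pairs of edges and returns the tree with the highest total score. Finding that tree is *inference*, and choosing the scores from examples is *learning*. We ask whether there is any output space on which learning is easier than inference.

An input is a pair $x=(z,X)$. The binary string $z$ describes a set $\mathcal Y_z\subseteq\{0,1\}^\ell$ of feasible outputs, where $y_p=1$ means that part $p$ occurs in $y$. Row $p$ of $X\in\mathbb Z^{\ell\times k}$ holds the features of part $p$. With $\phi(x,y)=X^\top y$, the linear decoder with parameter $w\in\mathbb R^k$ is

$$f_w(x)=\arg\max_{y\in\mathcal Y_z} w\cdot\phi(x,y).$$

We call the family $(\mathcal Y_z)$ a *structure*. Its *inference problem* is to find a maximizer of $\theta\cdot y$ over $\mathcal Y_z$, given $z$ and $\theta\in\mathbb Z^\ell$ with $|z|\le s$ and $\|\theta\|_\infty\le B$.

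Numbers may be measured in unary, $\langle B\rangle=B$, or in binary, $\langle B\rangle=\lceil\log_2 2B\rceil$. Our theorems hold under either convention, used on both sides. The unary convention lets a learner spend time polynomial in the inverse margin.

We allow a learner to return any scoring function $F(x,y)$. Its error on a distribution $D$ is

$$\operatorname{err}(F,D)=\mathbb P_{(x,y)\sim D}\big[F(x,y')\ge F(x,y)\text{ for some }y'\in\mathcal Y_z\setminus\{y\}\big].$$

Ties count as errors, although lexicographic tie-breaking can be built into $F$. We write $\operatorname{err}(w,D)$ when $F=w\cdot\phi$, and $H(y,y')$ for Hamming distance.

Standard training maximizes over $\mathcal Y_z$ on every example. Following [22], Honorio and Jaakkola [10] replace this maximization with a few random outputs. Such a shortcut is plausible: a learner is shown optimal outputs, and it never has to find one or to verify one.

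Our main result, Theorem 2, shows that every efficient distribution-free learner can nevertheless be turned into an exact inference procedure for the same structure. The theorem requires no closure properties or gadgets, and it does not restrict the form of $F$.

## 2 From Exact Inference to Learning

This section recalls the known direction. We make two assumptions throughout the paper.

**Assumption 1 (Explicit structure).** We have $1\le\ell\le|z|$. Given $z$, one can compute $\ell$, find one member of $\mathcal Y_z$, and test membership in $\mathcal Y_z$ in polynomial time.

The second assumption is the Hamming margin condition of [10, 14].

**Assumption 2 (Separable data).** The distribution $D$ is *$(s,k,B)$-separable*. That is, there is $w^*\in\mathbb R^k$ with $\|w^*\|_\infty\le B$ such that every $(x,y)$ in the support has $|z|\le s$, entries of $X$ in $[-B,B]$, a label $y\in\mathcal Y_z$, and

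$$w^*\cdot\big(\phi(x,y)-\phi(x,y')\big)\ge H(y,y')\quad\text{for all }y'\in\mathcal Y_z. \tag{1}$$

**Theorem 1 ([6, 9]).** *Given an inference oracle and samples from an $(s,k,B)$-separable distribution $D$, one can compute $w$ with $\mathbb E\operatorname{err}(w,D)\le\varepsilon$ in time polynomial in $s,k,\langle B\rangle,1/\varepsilon$. The queries have polynomial size under the chosen convention.*

(Appendix A contains all proofs.)

## 3 From Learning to Exact Inference

For the converse, we ask very little of the learner.

**Assumption 3 (Weak learner).** There are an integer $\kappa\ge1$ and constants $C_k$ with the following property. For all $s,k,B$, put $T=C_k(s\langle B\rangle)^\kappa$. There are $n\le T$ and a Boolean circuit of size at most $T$ that computes a number $F_{S,\omega}(x,y)$ from a sample $S$ of size $n$, random bits $\omega$, and a pair $(x,y)$. For every $(s,k,B)$-separable $D$,

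$$\mathbb E_{S\sim D^n,\ \omega}\operatorname{err}(F_{S,\omega},D)\le\frac12-\frac1T.$$

The score may be a linear model, a kernel model, a neural network that produces part scores, or an energy function with no decomposition into parts. The bits $\omega$ cover Gibbs decoders, which perturb the learned parameter before decoding. The dependence of $C_k$ on $k$ is arbitrary.

A learner that reaches normalized Hamming distortion $\varepsilon$ in time polynomial in $1/\varepsilon$ also qualifies, by taking $\varepsilon=1/(4s)$. The threshold $1/2$ cannot be relaxed in general, since a coin flip attains it when $|\mathcal Y_z|=2$.

**Theorem 2.** *A structure has a weak learner if and only if its inference problem has Boolean circuits of size polynomial in $s$ and $\langle B\rangle$.*

The proof has three steps.

1. We reduce inference to the *tie problem*: a score vector has exactly two maximizers $y$ and $y^*$, and we must find $y^*$ given $y$.
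2. We hash $y^*$ into one of $K\gg n$ classes. For each class $c$, we build a parameter that prefers $y$ to $y^*$ exactly on that class. Examples labeled $y^*$ reveal almost nothing about $c$, while examples labeled $y$ do not display $y^*$. A weak learner must therefore extract information about the class of an output that it has not seen. The minimax theorem turns this into a circuit that always names one *wrong* class.
3. A Gaussian projection of any long enough list of candidates covers every class. Thus each call to the circuit deletes one wrong candidate, and we recover $y^*$ with a list of polynomial length.

The minimax step makes the conclusion nonuniform. It can be avoided when the learner returns a linear parameter.

**Theorem 3.** *Suppose that a randomized algorithm, given samples from any $(s,2,B)$-separable $D$, returns $w\in\mathbb Q^2$ with $\mathbb E\operatorname{err}(w,D)\le1/5$ in time polynomial in $s$ and $\langle B\rangle$. Then inference has a randomized polynomial-time algorithm. It suffices that the learner succeeds on uniform distributions over two examples with the same $z$ and the same label.*

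Both reductions use the learner as a black box. If the learner calls a sampler, a local search routine or an approximation oracle, then exact inference is possible with the same subroutine.

**Inference on Test Data.** If a hypothesis had to compute its own prediction, small circuits would follow from a boosting argument [17]. Here the hypothesis only scores outputs, and maximizing the score is free. A small, perfect hypothesis always exists, namely $w^*\cdot\phi$. The hardness in Theorem 2 therefore belongs entirely to training.

## 4 Examples

The claims below use the unary convention unless stated otherwise.

### 4.1 Examples of Output Spaces

We begin with the three types of output considered in [10].

**Claim 1 (Trees, acyclic graphs and sets).** *Unless NP ⊆ P/poly, none of the following has a weak learner:*

- *directed spanning trees, with edges and pairs of edges as parts;*
- *directed acyclic graphs, with edges as parts;*
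- *sets of a given cardinality, with pairs of elements as parts.*

*Unless NP = RP, none has a learner as in Theorem 3.*

Classifications of inference now become classifications of learning.

**Claim 2 (Pairwise models).** *Consider binary labelings of the graphs in a minor-closed class, with node labels and their products along edges as parts. If NP ⊄ P/poly, a weak learner exists exactly when the class has bounded treewidth.*

The two conventions for numbers can give different answers.

**Claim 3 (Knapsack constraints).** *Sets satisfying a knapsack constraint are learnable in time polynomial in $s,k,B,1/\varepsilon$. Unless NP ⊆ P/poly, they have no weak learner under the binary convention.*

### 4.2 Examples with Gaussian Perturbations

The next claim combines Theorem 2 with an argument of Beier and Vöcking [4].

**Claim 4 (Gibbs decoder).** *A weak learner exists if and only if $\arg\max_{y\in\mathcal Y_z}(\theta+g)\cdot y$, with $g\sim N(0,I)$, can be sampled within total variation $\varepsilon$ by circuits of size polynomial in $s,B,1/\varepsilon$.*

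The aim of [10] is an efficiently computable upper bound on the distortion of the Gibbs decoder. Any such bound that is small on separable data also solves inference.

**Claim 5 (Computable bounds).** *Let $Q(w)$ be a perturbation distribution on $\mathbb Q^2$ that can be sampled in polynomial time. Let $R(w,S)$ be computable in polynomial time, and let the sample size be a polynomial in $s,B$. Suppose that for every $(s,2,B)$-separable $D$, with probability at least $0.95$ over $S$, all integer $w$ with $\|w\|_\infty\le B$ satisfy:*

- *$R(w,S)\ge\mathbb E_{w'\sim Q(w)}\operatorname{err}(w',D)$;*
- *$R(w,S)\le0.1$ if $w$ satisfies (1).*

*Then inference has a randomized polynomial-time algorithm.*

### 4.3 An Example for the Number of Features

Theorem 2 uses a constant number of features that depends on $\kappa$. Two features, as in Theorem 3, would not suffice.

**Claim 6 (A hidden output).** *Let $\pi$ be a polynomial-time computable, length-preserving permutation. Let $z$ encode a string $v$, and let $\mathcal Y_z=\{0,(1,\pi^{-1}(v))\}$, so that inference inverts $\pi$. For $k=2$, a scoring function with expected error at most $2/(n+1)$ can be learned in polynomial time.*

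## 5 Discussion

**Scope of the Result.** Our theorems concern learners that succeed on every separable distribution, with arbitrary integer features. They leave room for guarantees under additional assumptions on the data, such as the consistency of pseudo-max training [21].

They also do not conflict with Theorem 2 of [10]. Its proof argues that, under its assumptions, the sampled loss equals one with probability at least $1-n^{-1/2}$. The resulting bound therefore lacks the second property in Claim 5.

**Previous Work.** The closest result is by Sontag, Meshi, Jaakkola and Globerson [21], who show that deciding separability is NP-hard for pairwise models. Kulesza and Pereira [12] show that specific learners can fail with approximate inference. Schulz [18] gives equivalences between optimization, optimality testing and inverse optimization over 0/1 polytopes. A learner need not solve any of these problems: it is promised separability, certifies nothing, and may return a nonlinear score. Hardness of estimation from mean parameters [5] restricts the learner's input, whereas our learners see the full sample.

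Known barriers to basing improper learning hardness on NP [3] concern uniform reductions and efficiently computable labels. Our reduction is nonuniform, and its labels can be hard to compute.

Several ingredients come from earlier work:

- Lemma 1 combines maximum-ratio augmentation [19] with isolation [11].
- The distributions in Lemma 3 exploit the difficulty of learning from positive examples alone [15]. The minimax and sampling argument follows [13].
- Deducing an answer from a procedure that excludes one possibility is the theme of membership comparability [2, 20].
- Lemma 4 is a finite analogue of the Fourier argument that projections of large sets have nonempty interior [16].

**Concluding Remarks.** For each explicit structure, weak learning with arbitrary scores, accurate learning with linear scores, and exact inference are equivalent for polynomial-size circuits. We leave open whether Theorem 2 has a uniform version. It would also be useful to know which approximate inference problem corresponds to a fixed constant Hamming distortion.

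## References

[1] L. Adleman. Two theorems on random polynomial time. FOCS, 1978.

[2] A. Amir, R. Beigel, W. Gasarch. Some connections between bounded query classes and non-uniform complexity. *Information and Computation*, 2003.

[3] B. Applebaum, B. Barak, D. Xiao. On basing lower-bounds for learning on worst-case assumptions. FOCS, 2008.

[4] R. Beier, B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM J. Computing*, 2006.

[5] G. Bresler, D. Gamarnik, D. Shah. Hardness of parameter estimation in graphical models. NIPS, 2014.

[6] M. Collins. Discriminative training methods for hidden Markov models. EMNLP, 2002.

[7] R. Diestel. *Graph Theory*, 5th edition, Chapter 12. Springer, 2017.

[8] M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.

[9] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

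[10] J. Honorio, T. Jaakkola. Structured prediction: from Gaussian perturbations to linear-time principled algorithms. arXiv:1508.00945, 2015.

[11] A. Klivans, D. Spielman. Randomness efficient identity testing of multivariate polynomials. STOC, 2001.

[12] A. Kulesza, F. Pereira. Structured learning with approximate inference. NIPS, 2007.

[13] R. Lipton, N. Young. Simple strategies for large zero-sum games with applications to complexity theory. STOC, 1994.

[14] D. McAllester. Generalization bounds and consistency for structured labeling. In *Predicting Structured Data*, 2007.

[15] B. Natarajan. On learning Boolean functions. STOC, 1987.

[16] Y. Peres, W. Schlag. Smoothness of projections, Bernoulli convolutions, and the dimension of exceptions. *Duke Math. J.*, 2000.

[17] R. Schapire. The strength of weak learnability. *Machine Learning*, 1990.

[18] A. Schulz. On the relative complexity of 15 problems related to 0/1-integer programming. In *Research Trends in Combinatorial Optimization*, 2009.

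[19] A. Schulz, R. Weismantel. The complexity of generic primal algorithms for solving general integer programs. *Math. Operations Research*, 2002.

[20] D. Sivakumar. On membership comparable sets. *J. Computer and System Sciences*, 1999.

[21] D. Sontag, O. Meshi, T. Jaakkola, A. Globerson. More data means less inference: a pseudo-max approach to structured learning. NIPS, 2010.

[22] Y. Zhang, T. Lei, R. Barzilay, T. Jaakkola. Greed is good if randomized: new inference for dependency parsing. EMNLP, 2014.

---

# Supplementary Material

## A Detailed Proofs

A subroutine called outside its promise is stopped at its time bound, and its answer may be arbitrary. Unmarked norms are Euclidean.

### A.1 Proof of Theorem 1

Given an integer $w$ and an example $(x,y)$, put $\theta=Xw$ and run inference on $(\ell+1)\theta-(2y-\mathbf 1)$. Relative to $y$, an output $y'$ has score $(\ell+1)\theta\cdot(y'-y)+H(y,y')$.

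If $y$ is the unique maximizer of $\theta$, the oracle therefore returns $y$. Otherwise it returns $y'\ne y$ with $\theta\cdot y'\ge\theta\cdot y$. In that case $\Delta=\phi(x,y)-\phi(x,y')$ satisfies

$$w\cdot\Delta\le0,\qquad w^*\cdot\Delta\ge1,\qquad\|\Delta\|\le\sqrt k\,sB.$$

Under the unary convention, use the perceptron update $w\leftarrow w+\Delta$, starting from zero. It makes at most $k^2s^2B^4$ updates, so the weights remain polynomially bounded integers.

Under the binary convention, use $\Delta$ as a cut in the ellipsoid method, scaling its rational centers to integers. Every cut retains the ball of radius $1/(2\sqrt k\,sB)$ around $w^*$. The number of updates and the bit lengths are thus polynomial [9].

Let $m$ bound the number of updates. Process $\lceil m/\varepsilon\rceil$ fresh examples and return the parameter held just before a uniformly random one. Its expected error is at most $\varepsilon$. ∎

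### A.2 Proof of Theorem 2

We prove four lemmas and then combine them.

A *tie instance* is a triple $(z,y,u)$ in which $u\in\mathbb Z^\ell$ has exactly two maximizers over $\mathcal Y_z$, one of which is $y$. Its solution is the other maximizer, $y^*$.

**Lemma 1.** *Suppose that a subroutine solves tie instances with probability at least $1/2$. Then inference on $(z,\theta)$, with $\|\theta\|_\infty\le B$, can be solved with probability at least $0.99$ in time polynomial in $|z|$ and $\log 2B$. All calls use the same $z$ and have $\|u\|_\infty\le36\ell^4B$.*

*Proof.* Maintain a feasible $y$, and put $a=2y-\mathbf 1$ and $N=2\ell^2$. One round does the following for each integer power of two $\lambda\in[1/(2\ell),B]$.

1. Draw $\xi$ uniformly from $\{1,\dots,N\}^\ell$ and set $\theta'=\lfloor4N\theta/\lambda\rfloor+\xi$.
2. For all integers $1\le h\le\ell$ and $1\le j\le9N\ell$, call the subroutine on $(z,y,u)$ with $u=h\theta'+ja$.

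At the end of the round, replace $y$ with the best feasible answer if it improves $\theta\cdot y$. Every call has $\|u\|_\infty\le\ell(8N\ell B+N)+9N\ell\le36\ell^4B$.

To analyze a round, define

$$q(y')=\frac{y'-y}{H(y,y')},\qquad\rho(v)=\max_{y'\in\mathcal Y_z\setminus\{y\}}v\cdot q(y').$$

Then $\|q(y')\|_1=1$ and $a\cdot q(y')=-1$, and distinct outputs have distinct vectors $q$. Suppose that the optimality gap $\delta=\max_{y'}\theta\cdot(y'-y)$ is positive. Then $1/\ell\le\delta/\ell\le\rho(\theta)\le B$, so one of the scales satisfies $\lambda\le\rho(\theta)<2\lambda$. Fix this scale.

As a function of coordinate $p$ alone, $\rho$ is convex and piecewise linear. Its slopes lie in $\{0\}\cup\{-a_p/h:1\le h\le\ell\}$, so it has at most $\ell$ breakpoints. If two vectors $q$ that attain $\rho(\theta')$ differ in coordinate $p$, then $\theta'_p$ is a breakpoint. By a union bound, $\rho(\theta')$ is attained by a unique $y^*$ with probability at least $1-\ell^2/N=1/2$.

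Assume this event. Since $\|\theta'-4N\theta/\lambda\|_\infty\le N$,

$$\theta\cdot q(y^*)\ge\rho(\theta)-\lambda/2\ge\delta/(2\ell),\qquad3N\le\rho(\theta')\le9N.$$

Hence the round tries $h=H(y,y^*)$ and $j=h\rho(\theta')=\theta'\cdot(y^*-y)$. For this pair and every $y'\ne y$,

$$u\cdot(y'-y)=h\,H(y,y')\big(\theta'\cdot q(y')-\rho(\theta')\big).$$

Thus $(z,y,u)$ is a tie instance with solution $y^*$, and finding $y^*$ improves the objective by at least $\delta/(2\ell)$.

Each round therefore multiplies the expected gap by at most $1-1/(8\ell)$. The gap is an integer and is initially at most $\ell B$. After $\lceil8\ell\ln(100\ell B)\rceil$ rounds, it is zero with probability at least $0.99$. ∎

**Parameters.** Suppose that Assumption 3 holds. We will solve all tie instances with $|z|\le s$ and $\|u\|_\infty\le U$. Set

$$r=32\kappa+2,\qquad k=r+2,\qquad L=\max(s,\langle U\rangle,L_0),\qquad B=\max(U,L^{15}).$$

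Here $L_0$ is a sufficiently large integer that depends only on $r$ and $C_k$. Constants in $O(\cdot)$ may depend on $r$.

Under either convention $s\langle B\rangle\le L^{16}$, so the learner has $T\le C_kL^{16\kappa}$. Define the set of *classes* $\mathcal C=\{1,\dots,L\}^{r-1}$. Its size is

$$K=L^{32\kappa+1}>4T^2. \tag{2}$$

For $c\in\mathcal C$, put $P(c)=(c,\|c\|^2)\in\mathbb Z^r$. Note that $\|P(c)\|\le L^3$.

**Queries.** A *query* is a tuple $\iota=(z,y,u,h,G,\chi_0)$. Here $z$ and $u$ obey the bounds above, $y\in\mathcal Y_z$, $1\le h\le\ell$, $\chi_0\in\{0,1\}^\ell$, and $G\in\mathbb Z^{r\times\ell}$ has entries of magnitude at most $L^{10}$.

The query is *valid with class $c$* if $(z,y,u)$ is a tie instance with solution $y^*$, $h=H(y,y^*)$, and $\chi^*=y\oplus y^*$ satisfies

$$\big\|L^{-4}G(\chi^*-\chi_0)-P(c)\big\|\le L^{-2}. \tag{3}$$

The points $P(c)$ are distinct integer vectors, so a valid query has a unique class $c(\iota)$.

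For an output $y'$, write $\chi=y\oplus y'$ and $H=\sum_p\chi_p$. Define an input $x(\iota)=(z,X)$ with $k$ features by

$$\phi(x(\iota),y')-\phi(x(\iota),y)=\big(u\cdot(y'-y),\ \ G(h\chi-H\chi_0),\ \ H\big).$$

The right side is an integer linear function of $y'-y$, because $\chi_p=(1-2y_p)(y'_p-y_p)$. It therefore determines $X$, whose entries have magnitude at most $\max(U,2L^{11})\le B$. Computing $x(\iota)$ does not require $y^*$.

Finally, define

$$w_c=\big(L^{15},\ -2c,\ 1,\ L^4(\|c\|^2-\tfrac12)\big)\in\mathbb R^k,$$

which satisfies $\|w_c\|_\infty\le B$.

**Lemma 2.** *Let $\iota$ be valid. On input $x(\iota)$, the parameter $w_c$ satisfies (1) with label $y$ if $c=c(\iota)$, and with label $y^*$ otherwise.*

*Proof.* We have $(-2c,1)\cdot P(c')+\|c\|^2=\|c-c'\|^2$. By (3), the score of $y^*$ minus the score of $y$ is

$$hL^4\big(\|c-c(\iota)\|^2-\tfrac12+\eta\big),\qquad|\eta|\le\|(-2c,1)\|\,L^{-2}\le\tfrac14.$$

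This is at most $-h$ if $c=c(\iota)$, and at least $h$ otherwise.

Every other output $y'$ has $u\cdot(y'-y)\le-1$. Its score relative to $y$ is at most $-L^{15}+O(L^{13})\le-\ell$. It therefore trails the better of $y$ and $y^*$ by at least $\ell$, which bounds every Hamming distance. ∎

**Lemma 3.** *There is a circuit $E$ of size polynomial in $L$ that maps every query to a class, such that $E(\iota)\ne c(\iota)$ for every valid $\iota$.*

*Proof.* Let $\mathcal T$ consist of the constant function $1$ and all Boolean functions $t(\iota)$ of the following form. Insert the example $(x(\iota),y)$ at a fixed position of an otherwise fixed sample. Evaluate the learner's circuit, with fixed random bits, on two fixed input-output pairs. Report whether the first score is strictly larger. The set $\mathcal T$ is finite, and each member has a circuit of size polynomial in $L$.

Let $\mathcal G$ consist of the functions

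$$g(\iota,c')=\pm\,t(\iota)\big(1(c'=c)-1/K\big),\qquad t\in\mathcal T,\ c\in\mathcal C.$$

We claim that for every distribution $\nu$ on valid queries, some $g\in\mathcal G$ satisfies

$$\mathbb E_\nu\,g(\iota,c(\iota))\ge K^{-2}. \tag{4}$$

Suppose that this fails for $\nu$. Let $p_c$ be the probability of class $c$. Taking $t=1$ gives $|p_c-1/K|<K^{-2}$, so $1/(2K)\le p_c\le2/K$. Let $\nu_c$ and $\nu_{\ne c}$ be $\nu$ conditioned on $c(\iota)=c$ and on $c(\iota)\ne c$. For every $t\in\mathcal T$ we have $|p_c\mathbb E_{\nu_c}t-\mathbb E_\nu t/K|<K^{-2}$. It follows that

$$|\mathbb E_{\nu_c}t-\mathbb E_\nu t|\le\frac{2K^{-2}}{p_c}\le\frac4K,\qquad\operatorname{TV}(\nu_{\ne c},\nu)=p_c\le\frac2K. \tag{5}$$

Define distributions on examples as follows.

- $D_c$: with probability $1/2$, draw $\iota\sim\nu_c$ and output $(x(\iota),y)$. Otherwise, draw $\iota\sim\nu_{\ne c}$ and output $(x(\iota),y^*)$.
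- $D_0$: draw $\iota\sim\nu$ and label $x(\iota)$ with $y$ or $y^*$ by a fair coin.

By Lemma 2, every $D_c$ is $(s,k,B)$-separable.

*Test $c$* draws a fresh query and label as in $D_c$. A scoring function passes if it ranks the label strictly above the other member of $\{y,y^*\}$. By Assumption 3, the learner trained on $D_c^n$ passes test $c$ with probability at least $1/2+1/T$.

Now replace the training examples, one at a time, with examples from $D_0$. At each step, condition on the other training examples, the learner's random bits, and the test query and label. Couple the fair coins of the two versions of the example being replaced.

- If the coin selects $y$, the pass indicator is a member of $\mathcal T$, as a function of that example's query. The first bound in (5) applies.
- If the coin selects $y^*$, the total variation bound in (5) applies.

Each replacement thus changes the pass probability by at most $3/K$. The learner trained on $D_0^n$ passes every test $c$ with probability at least

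$$\frac12+\frac1T-\frac{3n}K. \tag{6}$$

On the other hand, training on $D_0^n$ does not depend on $c$. Under this training, let $\alpha(\iota)$ be the probability that $y$ scores strictly above $y^*$ on $x(\iota)$, and let $\alpha^*(\iota)$ be the probability of the reverse. Then $\alpha+\alpha^*\le1$. By (5), test $c$ is passed with probability

$$\tfrac12\mathbb E_{\nu_c}\alpha+\tfrac12\mathbb E_{\nu_{\ne c}}\alpha^*\le\tfrac12\mathbb E_{\nu_c}\alpha+\tfrac12\mathbb E_\nu\alpha^*+\frac1K.$$

Averaged over $c$ with weights $p_c$, this is at most $1/2+1/K$. Comparing with (6) gives $1/T\le(3n+1)/K\le4T/K$, which contradicts (2). This proves (4).

There are at most $2^{\operatorname{poly}(L)}$ valid queries. By the minimax theorem, a single distribution on $\mathcal G$ has $\mathbb E_g\,g(\iota,c(\iota))\ge K^{-2}$ for all of them. By Hoeffding's inequality and a union bound, some average $\bar g$ of $K^4\operatorname{poly}(L)$ members of $\mathcal G$ has $\bar g(\iota,c(\iota))>0$ for every valid $\iota$.

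For every query, valid or not, $\sum_{c'}\bar g(\iota,c')=0$. Let $E(\iota)$ be the first class $c'$ with $\bar g(\iota,c')\le0$. Since $r$ is a constant, $K$ is polynomial in $L$, and so is the size of $E$. ∎

The last lemma supplies queries in which every class is represented by a candidate.

**Lemma 4.** *Let $j\le L$, and let $A\subseteq\{0,1\}^j$ have at least $L^{18(r+1)}$ elements. Let $\Gamma$ be an $r\times j$ matrix of independent standard Gaussians, and obtain $G$ by rounding the entries of $L^9\Gamma$ toward zero. With probability at least $2/3$, the entries of $G$ have magnitude at most $L^{10}$, and there is $\chi_0\in A$ such that*

$$\min_{\chi\in A}\big\|L^{-4}G(\chi-\chi_0)-v\big\|\le L^{-2}\qquad\text{whenever }\|v\|\le L^3.$$

*Proof.* Put $\sigma=L^{-8}$. For fixed $\Gamma$, let $f$ be the density of $\Gamma\chi+\sigma\zeta$, where $\chi$ is uniform on $A$ and $\zeta\sim N(0,I_r)$ is independent. Let $M=\max f$.

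The Fourier transform of $f$ is $\hat f(\xi)=m(\xi)e^{-\sigma^2\|\xi\|^2/2}$, where $m(\xi)=\mathbb E_\chi e^{i\xi\cdot\Gamma\chi}$. Distinct members of $A$ are at distance at least one, so

$$\mathbb E_\Gamma|m(\xi)|^2=\mathbb E_{\chi,\chi'}\,e^{-\|\xi\|^2\|\chi-\chi'\|^2/2}\le|A|^{-1}+e^{-\|\xi\|^2/2}.$$

Define $J=\int_{\|\xi\|\ge L}\|\xi\|\,|\hat f(\xi)|\,d\xi$. Then

$$\mathbb E_\Gamma J\le|A|^{-1/2}\,O(\sigma^{-r-1})+\int_{\|\xi\|\ge L}\|\xi\|e^{-\|\xi\|^2/4}\,d\xi=O(L^{-r-1}).$$

For large $L$, each of the following holds with probability at least $0.9$:

$$J\le L^{-r},\qquad\mathbb E_\chi\|\Gamma\chi\|^2\le10rL,\qquad\max_{a,b}|\Gamma_{ab}|\le L.$$

Assume all three. The third gives the bound on $G$. By the second, $f$ has at least half its mass in a ball of radius $O(\sqrt L)$. Hence $M\ge L^{-r}\ge J$.

Fix a Schwartz function $\Phi$ on $\mathbb R^r$ with $0\le\hat\Phi\le1$ and $\hat\Phi=1$ on the unit ball. Put $\Phi_L(t)=L^r\Phi(Lt)$. Applying Fourier inversion to $f-f*\Phi_L$ gives

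$$\sup\|\nabla f\|\le\sup\|f*\nabla\Phi_L\|+J\le O(L)\,M.$$

Thus $f\ge M/2$ throughout the ball of radius $2L^{-2}$ around a maximizer $t_0$ of $f$.

At a point farther than $L^{-7}/2$ from the set $\Gamma A$, we have $f\le L^{8r}e^{-L^2/8}<M/2$. Every point of that ball is therefore within $L^{-7}/2$ of $\Gamma A$.

Choose $\chi_0\in A$ with $\|\Gamma\chi_0-t_0\|\le L^{-7}/2$. If $\|v\|\le L^3$, the point $\Gamma\chi_0+L^{-5}v$ lies in the ball. Hence some $\chi\in A$ satisfies

$$\|L^5\Gamma(\chi-\chi_0)-v\|\le L^{-2}/2.$$

Replacing $L^5\Gamma$ with $L^{-4}G$ adds an error of at most $\sqrt r\,L^{-3}\le L^{-2}/2$. ∎

*Proof of Theorem 2.* If inference has polynomial-size circuits, Theorem 1 with $\varepsilon=1/4$ gives a weak learner.

Conversely, suppose that a weak learner exists, and let $(z,y,u)$ be a tie instance. For each $h\in\{1,\dots,\ell\}$, maintain a list $A$ of candidate prefixes of $\chi^*=y\oplus y^*$, starting from the empty prefix. For $j=1,\dots,\ell$, extend every prefix by both bits. Then repeat the following while $|A|\ge L^{18(r+1)}$.

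1. Find $G$ with entries of magnitude at most $L^{10}$, an element $\chi_0\in A$, and an element $\chi^c\in A$ for every class $c$, such that $\|L^{-4}G(\chi^c-\chi_0)-P(c)\|\le L^{-2}$.
2. Pad $G$ and $\chi_0$ with zeros to length $\ell$, and compute $c=E(z,y,u,h,G,\chi_0)$.
3. Delete $\chi^c$ from $A$.

For step 1, sample $G$ as in Lemma 4, to total variation accuracy $1/6$, and search $A$ exhaustively for $\chi_0$ and the representatives. Each attempt takes polynomial time and succeeds with probability at least $1/2$.

Suppose that $h=H(y,y^*)$. If the deleted element $\chi^c$ were the true prefix, then (3) would hold. The query would be valid with class $c$, contradicting Lemma 3. The true prefix therefore always survives.

At the end, check each remaining $\chi\ne0$ for $y\oplus\chi\in\mathcal Y_z$ and $u\cdot(y\oplus\chi)=u\cdot y$. This finds $y^*$.

Every list has size at most $2L^{18(r+1)}$, so the expected running time is polynomial in $L$. Truncation gives a randomized polynomial-size circuit that solves tie instances with probability at least $1/2$.

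For inference with scores bounded by $B'$, apply this with $U=36s^4B'$ and use Lemma 1. Repeat the resulting procedure polynomially many times and keep the best output. The failure probability is then smaller than the reciprocal of the number of inputs, so one choice of random bits works for all inputs [1]. ∎

### A.3 Proof of Theorem 3

By Lemma 1, it suffices to solve a tie instance $(z,y,u)$. Use $\chi$, $\chi^*$ and $H$ as above, and let $h=H(y,y^*)$. Fix a part $p$, and define two inputs $x_+$ and $x_-$ by

$$\phi(x_\pm,y')-\phi(x_\pm,y)=\big(6\ell^2\,u\cdot(y'-y)-H\pm3\ell\chi_p,\ \ \mp H\big).$$

Let $D$ be uniform on $(x_+,y)$ and $(x_-,y)$. We can sample from $D$ without knowing $y^*$ or $h$.

Consider $w^*=(1,\,3\ell\chi^*_p/h)$. On both inputs, the score of $y^*$ relative to $y$ is $-h$. For any other competitor, it is at most $-6\ell^2-H+3\ell+3\ell^2\le-H$. So $D$ is separable with $B=10\ell^2\max(1,\|u\|_\infty)$.

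With probability at least $3/5$, the learner returns a parameter $w$ that is correct on both examples. Comparing $y$ with $y^*$ on both inputs then gives

$$\big|3\ell\chi^*_p\,w_1-hw_2\big|<hw_1.$$

In particular, $w_1>0$. If $\chi^*_p=0$, then $w_2<w_1$. If $\chi^*_p=1$, then $w_2>2w_1$. A majority vote over $O(\log2\ell)$ runs for each part recovers $\chi^*$ with probability at least $1/2$. ∎

### A.4 Proof of Claim 1

By Theorems 2 and 3, it suffices to show that inference is NP-hard with scores in $\{-1,0,1\}$. The three problems used below are NP-hard [8].

For trees, take a digraph. Give score $-1$ to every edge absent from it and to every pair of edges with the same parent, and score $0$ to all other parts. The optimum is zero exactly when the digraph has a Hamiltonian path.

For acyclic graphs, scores in $\{0,1\}$ express the maximum acyclic subgraph problem. For sets, scoring adjacent pairs by one expresses the clique problem. ∎

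### A.5 Proof of Claim 2

For bounded treewidth, dynamic programming solves inference. By the Robertson–Seymour grid theorem, a minor-closed class of unbounded treewidth contains every planar graph [7]. Node scores $1$ and edge scores $-2$ express the maximum independent set problem, which is NP-hard on planar graphs [8]. Apply Theorem 2. ∎

### A.6 Proof of Claim 3

Dynamic programming over the total score solves knapsack in time polynomial in $s$ and $B$, so Theorem 1 applies. With binary scores, knapsack is NP-hard [8], so Theorem 2 applies. ∎

### A.7 Proof of Claim 4

By Theorem 2, it suffices to show that sampling and inference are equivalent.

Given a sampler, run it on $20\ell\theta$ with $\varepsilon=1/20$. With probability at least $0.95$ we have $\|g\|_1<20\ell$, and then the perturbed maximizer is optimal for $\theta$. Repetition and fixing the random bits give inference circuits.

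Conversely, condition on all coordinates of $g$ except $g_p$. If both values of $y_p$ are feasible, the best score with $y_p=1$ minus the best score with $y_p=0$ is $g_p$ plus a constant. Hence the two best outputs are within $\gamma$ of each other with probability at most $\ell\gamma$. Take $\gamma=\varepsilon/(3\ell)$. Also, $\|g\|_1\le3\ell/\varepsilon$ except with probability $\varepsilon/3$.

Outside these two exceptional events, rounding $g$ to multiples of $1/\lceil2\ell/\gamma\rceil$ preserves the maximizer. After scaling, it gives an integer instance of polynomial magnitude. The rounded Gaussian can be sampled within total variation $\varepsilon/3$. ∎

### A.8 Proof of Claim 5

Let $D$ be $(s,2,B)$-separable. Round $4Bw^*$ to the nearest integer vector. This changes each part score by at most $B$, so the rounded vector satisfies (1). Its entries have magnitude at most $5B^2$.

Apply the hypothesis with $5B^2$ in place of $B$. Minimize $R(w,S)$ over the polynomially many integer vectors in this range, and return a draw from $Q(w)$. The expected error is at most $0.1+0.05<1/5$, so Theorem 3 applies. ∎

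### A.9 Proof of Claim 6

Let $V\subseteq\mathbb R^2$ be the convex cone generated by the vectors $\phi(x,y)$ of the training examples with nonzero labels. Give the output $0$ score zero. Give a nonzero output score $1$ if its feature vector lies in $V$, and score $-1$ otherwise.

The function $v\mapsto w^*\cdot v$ is nonnegative on $V$. By (1), no error occurs when the label is $0$.

The feature vectors of nonzero labels lie in an open half-plane. Among $n+1$ examples, at most two of these vectors lie outside the cone generated by the others. By exchangeability, the expected error is at most $2/(n+1)$. ∎
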